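# How large can a strong basin of attraction be? Optimal measurements for non-convex sparse spike estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how large a strong basin of attraction of non-convex sparse spike estimation can be made by choosing the measurements. We consider all operators with $m$ linear measurements that have a restricted isometry property at a given resolution $\lambda$. For $k\ge2$ well-separated spikes in a large domain of $\mathbb R^d$, the best radius is $\lambda\sqrt{m/(kd)}$. The lower bound comes from random Fourier measurements at mixed scales, and the upper bound holds for every operator. For two spikes on the line and arbitrary Fourier measurements, the upper bound is witnessed by a spurious critical point. A single spike obeys a different law: in fixed dimension, its best radius is linear in $m$.

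## 1 Introduction

A sum of $k$ spikes $x_0$ in $\mathbb R^d$ is observed through $m$ linear measurements
$$y=Ax_0,\qquad (Ax)_l=\int\alpha_l\,\mathrm dx,$$
where the $\alpha_l:\mathbb R^d\to\mathbb C$ are $\mathcal C^2$ functions. We speak of *Fourier measurements* when $\alpha_l(t)=c_le^{-\mathrm i\langle\omega_l,t\rangle}$, with any weights and frequencies.

We work in the setting of Traonmilin, Aujol, Bénard and Leclaire [1], where the amplitudes equal 1 and there is no noise. Thus $x_0=\phi(\theta^*)$, where $\phi(t_1,\dots,t_k)=\sum_i\delta_{t_i}$ and $\theta^*$ belongs to
$$\Theta=\{(t_1,\dots,t_k):\ \|t_i\|\le R,\ \|t_i-t_j\|>\epsilon\text{ for }i\ne j\}.$$
The positions are estimated by gradient descent on $\mathbb R^{kd}$:
$$\theta_{n+1}=\theta_n-\tau\nabla g(\theta_n),\qquad g(\theta)=\|A\phi(\theta)-y\|^2.\tag{1}$$

Recovery is stable when $A$ has a restricted isometry property (RIP) with respect to a Gaussian kernel of width $\lambda$. Up to logarithms, $k^2d$ random Fourier measurements suffice for this [2, 3]. Under the RIP, explicit balls in which (1) converges were found in [4, 5], and a linear rate was added in [1]. The radius guaranteed in [1] is at most $\lambda$, whatever $m$ is. That article also gives a matching limit for strong convexity, for one spike and Gaussian frequencies. The radii obtained for regular frequency sampling [6, 7] are likewise at most of the order of the resolution. At larger distances, flat regions and spurious extrema are observed numerically [8].

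These results concern particular operators or particular certificates of convergence. The conclusion of [1] stresses the role of the measured frequencies, which suggests a question: *how large a basin can the best operator achieve?* Dilating the $\alpha_l$ enlarges the basin, but it degrades the resolution by the same factor. The quantity to maximize is therefore the ratio of the radius to $\lambda$. A trade-off between initialization and sample size has been studied for low-rank matrices [9]. For spikes, we know of no earlier bound in terms of $m$ that applies to all operators.

### Contributions

We find the number of measurements needed for a strong basin of radius $\beta\gg\lambda$.

- In Section 3, we show that $kd(\beta/\lambda)^2$ measurements suffice, up to logarithms. They can be Fourier measurements as soon as $\beta\ge\lambda\sqrt k$.
- In Section 4, we show that for $k\ge2$ and a large domain, every operator with the RIP needs this many measurements, up to a logarithm. The proof makes no convexity assumption. For two spikes on the line, any Fourier operator with fewer measurements has a spurious critical point within distance $\beta$ of some signal.
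- In Section 5, we show that for one spike in fixed dimension the cost is linear in $\beta/\lambda$. The one-spike problem, which is the test case in [1], is thus not representative at this scale.

## 2 Tools

We write $\|\cdot\|$ for Euclidean and operator norms, and $B(r)$ for the closed ball of radius $r$ centred at 0. We identify $\mathbb C^m$ with $\mathbb R^{2m}$, so all scalar products are real. We set $\Phi(t)=A\delta_t$. The letters $c,C$ denote positive absolute constants. By rescaling, **all proofs take $\lambda=1$**, and they use the notation $G(x)=e^{-\|x\|^2/2}$.

**Definition 2.1** (RIP). Let $\|x\|_h^2=\iint e^{-\|s-t\|^2/(2\lambda^2)}\,\mathrm dx(s)\,\mathrm dx(t)$. The operator $A$ has the RIP with constant $\gamma$ if, for all $x\in\phi(\Theta)-\phi(\Theta)$,
$$(1-\gamma)\|x\|_h^2\le\|Ax\|^2\le(1+\gamma)\|x\|_h^2.$$

The next notions are those of [1, Definitions 3.2 and 3.4].

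**Definition 2.2** (Basins). The ball $\Lambda_\beta=\{\theta:\|\theta-\theta^*\|<\beta\}$ is a *$g$-basin* of $\theta^*$ if there is $\tau_0>0$ such that, for all $\tau\in(0,\tau_0]$ and $\theta_0\in\Lambda_\beta$, the iterates (1) stay in $\Lambda_\beta$ and $g(\theta_n)\to0$. It is a *strong basin* if, in addition, $\theta_n\to\theta^*$ at a linear rate.

**Definition 2.3** (Basin radius). We denote by $\beta(A)$ the supremum of the $\beta$ such that $\Lambda_b$ is a strong basin of $\theta^*$ for all $b\le\beta$ and all $\theta^*\in\Theta$.

This radius is governed by the radial derivative of $g$. Part (b) below is the usual regularity argument, as in [10].

**Lemma 2.1.** *Write $v=\theta-\theta^*$.*

*(a) If $\Lambda_b$ is a $g$-basin, then $\langle\nabla g(\theta),v\rangle\ge0$ whenever $\|v\|=b$.*

*(b) If $\langle\nabla g(\theta),v\rangle\ge\xi\|v\|^2$ on $\Lambda_\beta$ for some $\xi>0$, then $\Lambda_b$ is a strong basin for all $b\le\beta$.*

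*Proof.* We have
$$\|v-\tau\nabla g(\theta)\|^2=\|v\|^2-2\tau\langle\nabla g(\theta),v\rangle+\tau^2\|\nabla g(\theta)\|^2.\tag{2}$$
In case (a), continuity shows that the left side is at most $b^2$ when $\|v\|=b$, which gives the claim. In case (b), $\|\nabla g(\theta)\|\le M\|v\|$ on $\Lambda_\beta$ for some $M$. So (2) is at most $(1-\tau\xi)\|v\|^2$ for $\tau\le\xi/M^2$. □

We use the following three published results.

**Theorem 2.1** (Alon [11]). *If a real $n\times n$ matrix has unit diagonal and off-diagonal entries of modulus at most $\mu$, where $\frac1{2\sqrt n}\le\mu<\frac14$, then its rank is at least $c\,\frac{\log n}{\mu^2\log(1/\mu)}$.*

**Theorem 2.2** (Gaussian projection [12, Theorem 9.1.1]). *Let $\mathcal T\subset\mathbb R^n$ be bounded and symmetric, and let $w(\mathcal T)=\mathbb E\sup_{z\in\mathcal T}\langle Z,z\rangle$ with $Z\sim\mathcal N(0,I)$. There is $P\in\mathbb R^{m\times n}$ such that $\big|\|Pz\|-\|z\|\big|\le Cw(\mathcal T)/\sqrt m$ for all $z\in\mathcal T$.*

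**Theorem 2.3** (Vapnik–Chervonenkis inequality [13, Chapter 3]). *Suppose that a family of sets has at most $\Pi$ traces on any $N$ points. For $N$ i.i.d. samples, the largest gap between the empirical and true probabilities of these sets has expectation at most $C\sqrt{\log(2\Pi)/N}$.*

## 3 Lower bound of the size of the largest strong basins

Far from a spike, the slope of the Gaussian kernel is exponentially small. We restore it by drawing a small fraction of the frequencies at coarser scales. Using low frequencies to widen basins is classical in seismic inversion [14], and multiscale random Fourier features appear for instance in [15]. What we need is their exact cost at a fixed resolution.

Let $\beta\ge3\lambda$, $L=\log(\beta/\lambda)$ and $0<\gamma\le1/2$. Let $\sigma=\lambda$ with probability $1-\gamma/4$. Otherwise, let $\log\sigma$ be uniform on $[\log\lambda,\log\beta]$. With independent copies $\sigma_l$ of $\sigma$ and independent $Z_l\sim\mathcal N(0,I_d)$, set
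$$\alpha_l(t)=m^{-1/2}e^{-\mathrm i\langle\omega_l,t\rangle},\qquad\omega_l=Z_l/\sigma_l.\tag{3}$$

**Theorem 3.1.** *Let $0<p<1$. Suppose that $C\beta\sqrt{\log(k/\gamma)}\le\epsilon\le R$ and*
$$m\ge\frac{C\,kd}{\gamma^2}\max\Big(k,\frac{\beta^2L^2}{\lambda^2}\Big)\log\frac{kdR}{\gamma p\lambda}.$$
*With probability at least $1-p$, the operator (3) has the following properties.*

- *It has the RIP with constant $\gamma$, and $\beta(A)\ge\beta$.*
- *For all $\theta^*\in\Theta$, $\theta_0\in\Lambda_\beta$ and $\tau\le\gamma\lambda^2/(100L)$,*
$$\|\theta_n-\theta^*\|^2\le\Big(1-\frac{\tau\gamma}{10L\beta^2}\Big)^n\|\theta_0-\theta^*\|^2.$$

*Proof.* See Appendix A. □

The term $k^2d$ is the order required for the RIP alone in [2], and it is dominated once $\beta\ge\lambda\sqrt k$. It can be removed by a second, Gaussian, reduction of dimension, as in the two-step embeddings of [16].

**Corollary 3.1.** *Suppose that $\beta\ge3\lambda$, $C\beta\sqrt{\log(4k)}\le\epsilon\le R$ and*
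$$m\ge C\,kd\,\frac{\beta^2}{\lambda^2}\,\log^2\frac\beta\lambda\,\log\frac{dR}\lambda.$$
*Then some operator with $m$ measurements has the RIP with constant $1/2$ and $\beta(A)\ge\beta$.*

*Proof.* See Appendix A. □

Up to logarithms, the radius can therefore grow like $\lambda\sqrt{m/(kd)}$ until it reaches the scale of the separation.

## 4 An upper bound for all measurement operators

The idea is the following. Under the RIP, the cost of misplacing one spike is bounded. Somewhere at distance of order $\beta$, the force that pulls this spike back is therefore $O(1/\beta)$. Small errors on the other spikes also act on it, with signs that we are free to choose. They must not push it outwards, so the measurements must be very incoherent, which requires a large rank.

In this section, we assume that
$$k\ge2,\qquad C\lambda\le\beta\le\epsilon,\qquad\epsilon\ge4\lambda\sqrt{\log(ek)},\qquad\Big(\frac R{6\epsilon}\Big)^d\ge\Big(\frac{k\beta}\lambda\Big)^2.\tag{4}$$
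The last condition says that the domain is large. It already holds for $R=12\epsilon$ when $d\ge2\log_2(k\beta/\lambda)$.

**Theorem 4.1** (Upper bound for all operators). *Assume (4), and let $A$ have the RIP with constant $1/2$. Suppose that either*

*(i) $\beta(A)\ge\beta$, or*

*(ii) $k\ge3$ and the single ball $\Lambda_\beta$ is a $g$-basin of $\theta^*$ for every $\theta^*\in\Theta$.*

*Then*
$$m\ge c\,kd\,\frac{\beta^2}{\lambda^2}\,\frac{\log(R/6\epsilon)}{\log(k\beta/\lambda)}.\tag{5}$$

In particular, $\beta\le C\lambda\sqrt{m/(kd)}$ when $R/6\epsilon\ge k\beta/\lambda$. Corollary 3.1 shows that (5) has the right dependence on $k$, $d$ and $\beta/\lambda$, up to logarithms.

To prove the theorem, take a maximal family $z_1,\dots,z_N\in B(R/2)$ with mutual distances greater than $3\epsilon$. A volume comparison gives $N\ge(R/6\epsilon)^d\ge k^2\beta^2$. We call the open ball of centre $z_a$ and radius $\epsilon$ *cell $a$*. A configuration whose spikes lie in distinct cells is an interior point of $\Theta$.

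**Lemma 4.1.** *If $s,t$ lie in the same cell, then*
$$1-G(s-t)\le\|\Phi(s)-\Phi(t)\|^2\le3.$$
*If the spikes of $\theta$ lie in distinct cells, the Jacobian of $A\phi$ at $\theta$ has norm at most $\sqrt3$.*

*Proof.* For the first claim, add $k-1$ common spikes in other cells. Then apply the RIP, with $\|\delta_s-\delta_t\|_h^2=2(1-G(s-t))$.

For the second claim, apply the RIP to $\phi(\theta+\eta v)-\phi(\theta)$ and let $\eta\to0$. This gives
$$\|A\partial_v\phi(\theta)\|^2\le-\tfrac32\sum_{i,j}\langle v_i,\nabla^2G(t_i-t_j)v_j\rangle\le\tfrac32\Big(1+k\sup_{r\ge\epsilon}r^2e^{-r^2/2}\Big)\|v\|^2.$$
The supremum is at most $2e^{-\epsilon^2/4}\le1/k$. □

Fix a unit vector $u\in\mathbb R^d$, and put $\Phi'=\partial_u\Phi$, $\eta=k^{-1/2}$ and $I=[\beta/4,\beta/2]$. Let $k'=k-1$ in case (i) and $k'=k-2$ in case (ii), so that $k'\ge k/3$. For $a<N$, a *probe for cell $a$* is a vector
$$V'=\sum_{b\in\mathcal B}\big(\Phi(s_b)-\Phi(t_b)\big),$$
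where $\mathcal B$ is a set of $k'$ cells other than $a$ and $N$, the points $s_b,t_b$ lie in cell $b$, and $\|s_b-t_b\|=\eta$.

**Lemma 4.2.** *For each $a<N$ there is a continuous function $H_a$ on $I$, whose integral over any subinterval is at most $40$, such that*
$$-\langle\Phi'(z_a+ru),V'\rangle\le H_a(r)$$
*for all $r\in I$ and all probes $V'$ for cell $a$.*

*Proof.* Put $V_a=\Phi(z_a+ru)-\Phi(z_a)$ and $D_a(r)=\|V_a\|^2\in[0,3]$. Put also $U'=\sum_{b\in\mathcal B}\partial_{s_b-t_b}\Phi(s_b)$. Since $k'\eta^2\le1$, Lemma 4.1 gives $\|U'\|,\|V'\|\le\sqrt3$.

*Case (i).* Let $\theta^*$ consist of $z_a$ and the $t_b$. Let $\theta$ consist of $z_a+ru$ and the $s_b$. Then $\|\theta-\theta^*\|<\beta$, and Lemma 2.1(a) gives
$$0\le\langle r\Phi'(z_a+ru)+U',\,V_a+V'\rangle\le\tfrac r2D_a'(r)+r\langle\Phi'(z_a+ru),V'\rangle+6.$$
So we can take $H_a=\frac12D_a'+6/r$.

*Case (ii).* We use the last spike to bring $\theta$ onto the sphere of radius $\beta$, and then average its effect out. Let
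$$\varrho=\varrho(r)=(\beta^2-r^2-k'\eta^2)^{1/2}\in[\beta/2,\beta].$$
Let $\zeta$ be uniform on $[-\beta/4,\beta/4]$, and let $\varsigma$ be an independent uniform sign. Add $t=z_N+(\zeta-\varsigma\varrho/2)u$ to $\theta^*$, and add $s=z_N+(\zeta+\varsigma\varrho/2)u$ to $\theta$. Then $\|\theta-\theta^*\|=\beta$.

Put $U_0=\varsigma\varrho\,\Phi'(s)$ and $V_0=\Phi(s)-\Phi(t)$. By symmetry, $\mathbb EV_0=0$. Integrating in $\zeta$ and using Lemma 4.1 gives $\|\mathbb EU_0\|\le(2\varrho/\beta)\sqrt3\le2\sqrt3$. Define $\bar D(\varrho)=\mathbb E\|V_0\|^2\in[0,3]$. Differentiating, and using that $\varsigma\mapsto-\varsigma$ exchanges $s$ and $t$, we get $\mathbb E\langle U_0,V_0\rangle=\frac\varrho2\bar D'(\varrho)$. Lemma 2.1(a) now gives
$$\begin{aligned}0&\le\mathbb E\langle r\Phi'(z_a+ru)+U'+U_0,\ V_a+V'+V_0\rangle\\&\le\tfrac r2D_a'(r)+r\langle\Phi'(z_a+ru),V'\rangle+18+\tfrac\varrho2\bar D'(\varrho).\end{aligned}$$
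Since $\varrho'=-r/\varrho$, we can take
$$H_a(r)=\frac12D_a'(r)+\frac{18}r-\frac{\varrho^2}{2r^2}\,\frac{\mathrm d}{\mathrm dr}\bar D(\varrho(r)).$$
The factor $\varrho^2/(2r^2)$ is decreasing and at most 8. By integration by parts, the last term contributes at most 24 on any subinterval. The total is at most $\frac32+18\log2+24<40$. □

*Proof of Theorem 4.1.* The interval $I$ contains at least $\beta/(8\eta)$ consecutive intervals of length $\eta$. On one of them, say $[r_a,r_a+\eta]$, the integral of $H_a$ is at most $320\eta/\beta$. Set
$$W_a=\Phi(z_a+(r_a+\eta)u)-\Phi(z_a+r_au),\qquad e_a=W_a/\|W_a\|.$$
Lemma 4.1 gives $\|W_a\|^2\ge\eta^2/3$.

Let $\mathcal B$ be any set of $k'$ cells other than $a$ and $N$. Every signed sum $\sum_{b\in\mathcal B}\pm W_b$ is a probe for cell $a$, because exchanging $s_b$ and $t_b$ changes one sign. Integrate Lemma 4.2 over $[r_a,r_a+\eta]$ and choose the worst signs. After normalization, we obtain
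$$\sum_{b\in\mathcal B}|\langle e_a,e_b\rangle|\le\frac{960\sqrt k}\beta.\tag{6}$$

Let $\mu=3000/(\beta\sqrt k)$, which is less than $1/4$ by (4). Join distinct $a,b<N$ by an edge when $|\langle e_a,e_b\rangle|>\mu$. By (6) and $k'\ge k/3$, every degree is less than $k'$. The graph therefore has an independent set of size
$$n\ge\frac{N-1}{k-1}\ge\frac Nk\ge\max(\sqrt N,\,k\beta^2).$$
The Gram matrix of the corresponding $e_a$ has rank at most $2m$, and Theorem 2.1 applies to it. Since $\log n\ge\frac d2\log(R/6\epsilon)$, this gives (5). □

Theorem 4.1 uses the requirement in Definition 2.2 that the iterates stay in the ball. It does not exclude trajectories that leave the ball and converge later. For two spikes and Fourier measurements on the line, the same bound holds without this requirement.

**Theorem 4.2** (Spurious critical points). *Let $d=1$ and $k=2$, and assume (4). Let $A$ be any Fourier operator that has the RIP with constant $1/2$. If (5) fails, there are $\theta^*\in\Theta$ and $\theta\in\Theta\cap\Lambda_\beta$ such that $\nabla g(\theta)=0$ and $g(\theta)>0$.*

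*Proof.* See Appendix B. □

Thus, whenever (4) holds with $\beta=C\lambda\sqrt m$, no choice of frequencies and weights avoids a spurious critical point within that distance. This remains true however small the RIP constant is.

## 5 The case of one spike

The quadratic cost in Section 4 comes from the interaction between spikes. For one spike, the cost is linear.

**Theorem 5.1.** *Let $k=1$ and $\lambda\le\beta\le2R$.*

*(a) If $A$ has the RIP with constant $1/2$ and $\beta(A)\ge\beta$, then $m\ge\beta/(64\lambda)$. For $d=1$, the assumption on $\beta(A)$ can be replaced by the following: for every $\theta^*$, the function $g$ has no other local minimum in $\Lambda_\beta$.*

*(b) There is a Fourier operator that has the RIP with constant $1/2$, with $\beta(A)\ge\beta$ and*
$$m\le C\,d^{3/2}\,\frac\beta\lambda\,\log\Big(2+\frac R\beta\Big).$$

*Proof.* See Appendix C. □

Taking $\beta=2R$ gives a statement without logarithms. In every fixed dimension, the number of measurements needed for the RIP together with $\beta(A)\ge2R$ is of exact order $R/\lambda$. For comparison, the RIP alone costs $O(\log(R/\lambda))$ measurements, and a regular frequency grid has about $(R/\lambda)^d$ points.

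## 6 Conclusion

At a fixed resolution $\lambda$, the radius of strong basins need not saturate at $\lambda$. For well-separated spikes in a large domain, and up to logarithms, its optimal value is $\lambda\sqrt{m/(kd)}$ when $k\ge2$. For one spike in fixed dimension, it is $\lambda m$.

We have not closed the logarithmic gaps, nor found the optimal dependence on $d$ for one spike. We also do not know whether Theorem 4.2 extends to higher dimensions or to operators that are not of Fourier type.

## A Proofs for Section 3

### Proof of Theorem 3.1

Set
$$\mu_0=\frac\gamma{120k},\qquad\mu=\frac\gamma{120\max(k,\sqrt k\,\beta L)},$$
so that $\mu_0/(\beta L)\le\mu\le\mu_0$. We have $\langle\Phi(s),\Phi(t)\rangle=K_m(s-t)$, where $K_m(x)=\frac1m\sum_l\cos\langle\omega_l,x\rangle$. Its mean is
$$K(x)=\Big(1-\frac\gamma4\Big)G(x)+\frac\gamma{4L}\int_1^\beta G(x/\sigma)\,\frac{\mathrm d\sigma}\sigma.$$

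**Step 1: concentration.** We claim that, with probability at least $1-p$,
$$\frac1m\sum_l(1+\|\omega_l\|)^4\le M:=\frac{Cd^2}p,\qquad\sup_{B(3R)}\|\nabla^j(K_m-K)\|\le\mu\quad(j=0,1,2).\tag{7}$$
By Markov's inequality, the first bound fails with probability at most $p/2$. When it holds, $\partial_u^j(K_m-K)$ is $2M$-Lipschitz for every unit vector $u$.

For fixed $x$ and $u$, the quantity $\partial_u^jK_m(x)$ is an average of i.i.d. variables bounded in modulus by $|\langle Z_l,u\rangle|^j$. By Bernstein's inequality for subexponential variables [12], it deviates from its mean by more than $\mu/4$ with probability at most $2e^{-cm\mu^2}$.

Take a union bound over a $\mu/(8M)$-net of $B(3R)$ and a $1/4$-net of the unit sphere. The logarithm of the number of events is at most $Cd\log(kdR/(\gamma p))$, so the total failure probability is at most $p/2$. Passing from the first net to the ball gives the bound $\mu/2$. Passing from the second net to the sphere loses a factor at most 2. This proves (7), which we assume from now on.

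**Step 2: tails.** Let $y_0=\epsilon/(4\beta)\ge1$. By the assumption on $\epsilon$, both $\sup_{y\ge y_0}y^4e^{-y^2/2}$ and $\int_{y_0}^\infty y^3e^{-y^2/2}\,\mathrm dy$ are at most $\mu_0$.

Let $r=\|x\|\ge\epsilon/4$, $\sigma\in[1,\beta]$ and $y=r/\sigma\ge y_0$. Then $G(x/\sigma)\le\mu_0$, and the gradient and Hessian of $x\mapsto G(x/\sigma)$ have norms at most $y^4e^{-y^2/2}/\beta$. The average of this bound against $\mathrm d\sigma/(L\sigma)$ is at most $\mu_0/(\beta L)$. For $\sigma=1$, the two norms are at most $r^2e^{-r^2/2}\le\mu_0/\beta^2$. Hence, for $F\in\{G,K\}$,
$$|F(x)|\le\mu_0,\qquad\|\nabla F(x)\|\le\mu,\qquad\|\nabla^2F(x)\|\le\mu\qquad(\|x\|\ge\epsilon/4).\tag{8}$$

**Step 3: the RIP.** We use a decomposition into dipoles, as in [2]. Call $x=\sum_i\pi_i$ a *separated sum* if the following conditions hold.

- There are at most $2k$ terms.
- Each term is either $\delta_s-\delta_t$, with weight $w_i=\min(\|s-t\|,2)$, or $\pm\delta_t$, with weight $w_i=1$.
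- The convex hulls of the supports lie in $B(3R/2)$ and are at mutual distances at least $\epsilon/4$.

Every element of $\phi(\Theta)-\phi(\Theta)$ is a separated sum: pair the spikes of opposite signs that are within $\epsilon/4$ of each other. So is $\phi(\theta)-\phi(\theta^*)$ for $\theta\in\Lambda_\beta$.

Let $Q=\sum_i\|\pi_i\|_h^2$. Since $w_i^2\le\frac52\|\pi_i\|_h^2$, we have
$$\Big(\sum_iw_i\Big)^2\le5kQ.\tag{9}$$
For a smooth $f$, the integral $|\int f\,\mathrm d\pi_i|$ is at most $w_i$ times the maximum of $|f|$ and $\|\nabla f\|$ on the hull of $\pi_i$. We apply this in both variables. By (8), the off-diagonal terms for $G$, and those for $K$, total at most $5k\mu_0Q=\gamma Q/24$. By (7), the same bound holds for all the terms of $K_m-K$.

Each diagonal term for $K$ lies between $(1-\gamma/4)\|\pi_i\|_h^2$ and $\|\pi_i\|_h^2$, because $0\le1-G(\cdot/\sigma)\le1-G$. Thus
$$\big|\|x\|_h^2-Q\big|\le\frac\gamma{24}Q,\qquad\big|\|Ax\|^2-Q\big|\le\frac\gamma3Q.\tag{10}$$
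The RIP follows.

**Step 4: the radial derivative.** Let $\theta^*=(t_i)\in\Theta$ and $\theta=(s_i)\in\Lambda_\beta$. Put $v_i=s_i-t_i$, $r_i=\|v_i\|$ and $w_i=\min(r_i,2)$. Then
$$\tfrac12\langle\nabla g(\theta),v\rangle=\sum_{i,j}\big\langle v_i,\nabla K_m(s_i-s_j)-\nabla K_m(s_i-t_j)\big\rangle.$$
By (7) and (8), a term with $i\ne j$ has modulus at most $2\mu r_iw_j$. A term with $i=j$ is within $\mu r_iw_i$ of $-\langle v_i,\nabla K(v_i)\rangle=a(r_i)$, where
$$a(r)=\Big(1-\frac\gamma4\Big)r^2e^{-r^2/2}+\frac\gamma{4L}\big(e^{-r^2/(2\beta^2)}-e^{-r^2/2}\big).$$
We have $a(r)\ge r^2/10$ on $[0,2]$ and $a(r)\ge\gamma/(10L)$ on $[2,\beta]$. Define
$$S=\sum_{r_i\le2}r_i^2,\qquad\nu=\#\{i:r_i>2\},\qquad T=S+\gamma\nu/L.$$
Then $\sum_ia(r_i)\ge T/10$. Since $\nu\le\min(k,\beta^2/4)$,
$$\begin{aligned}\sum_ir_i\sum_jw_j&\le(\sqrt{kS}+\beta\sqrt\nu)(\sqrt{kS}+2\nu)\\&\le kS+2\beta\sqrt{kS\nu}+2\beta\sqrt k\,\nu\\&\le kS+\beta\sqrt k\,(S+3\nu).\end{aligned}$$
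Multiplied by $2\mu$, this is at most $T/20$. Therefore
$$\tfrac12\langle\nabla g(\theta),v\rangle\ge\frac T{20},\qquad\|v\|^2\le S+\nu\beta^2\le\frac{\beta^2L}\gamma T.\tag{11}$$

**Step 5: the rate.** Let $J$ be the Jacobian of $A\phi$ at $\theta$. The blocks of $J^TJ$ are $-\nabla^2K_m(s_i-s_j)$, so $\|J\|^2\le1+2k\mu\le1.01$. By (10),
$$g(\theta)\le\tfrac76(S+2\nu)\le\frac{7L}{3\gamma}T.\tag{12}$$
Hence $\|\nabla g(\theta)\|^2\le4\|J\|^2g(\theta)\le10LT/\gamma$. For $\tau\le\gamma/(100L)$, (2) and (11) give
$$\|v-\tau\nabla g(\theta)\|^2\le\|v\|^2-\frac{\tau T}{10}\le\Big(1-\frac{\tau\gamma}{10L\beta^2}\Big)\|v\|^2.$$
This proves the rate, and also $\beta(A)\ge\beta$. □

### Proof of Corollary 3.1

Take an operator $A$ of the form (3) that satisfies (7), with $\gamma=1/4$, $p=1/2$ and as many measurements as needed. Let
$$\mathcal D=\{\pm\Phi(t),\ \partial_u\Phi(t):\ \|t\|\le2R,\ \|u\|\le1\}\subset B(2).$$
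By (7), the maps that parametrize $\mathcal D$ are $Cd$-Lipschitz. So $\mathcal D$ is covered by $(CdR/\eta)^{2d}$ balls of radius $\eta\le2$. Dudley's inequality [12] gives $w(\mathcal D)\le C\sqrt{d\log(dR)}$.

Apply Theorem 2.2 to $\mathcal T=B(3)\cap4\sqrt k\operatorname{conv}\mathcal D$. By the assumption on $m$, we obtain a matrix $P$ with $m$ rows that changes norms on $\mathcal T$ by at most $\delta=1/(1200\beta L)$.

If $x$ is a nonzero separated sum, then $Ax\in(\sum_iw_i)\operatorname{conv}\mathcal D$. By (9) and (10), $Ax/\|Ax\|\in\sqrt{6k}\operatorname{conv}\mathcal D$. Hence $PA$ has the RIP with constant $1/2$.

Now let $\theta\in\Lambda_\beta\setminus\{\theta^*\}$, $U=Jv$ and $V=A\phi(\theta)-A\phi(\theta^*)$. Since $U/\|v\|\in\sqrt k\operatorname{conv}\mathcal D$, both vectors $U/\|v\|\pm V/\|V\|$ lie in $\mathcal T$. Polarization, (11) and (12) give
$$|\langle PU,PV\rangle-\langle U,V\rangle|\le4\delta\|v\|\,\|V\|\le28\,\delta\beta LT\le T/40.$$
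As $\langle U,V\rangle\ge T/20$, we get $\langle PU,PV\rangle\ge T/40$. By (11) and Lemma 2.1(b), $\beta(PA)\ge\beta$. □

## B Proof of Theorem 4.2

Suppose that there is no such critical point. Put
$$\psi(x)=\sum_l|c_l|^2(1-\cos\omega_lx),\qquad F=\psi',\qquad b=\beta/2.$$
Apply the RIP to $\delta_{x/2}-\delta_{-x/2}$, with a common spike at $R$. This gives
$$\tfrac12(1-G(x))\le\psi(x)\le\tfrac32\qquad(0\le x\le R).$$

For $\theta^*=(t,-t)$ and $\theta=(s,-s)$, a direct computation gives
$$\partial_1g(\theta)=-\partial_2g(\theta)=2E(s-t,s+t),\qquad E(x,y):=F(x)+F(y)-F(x+y).$$
If $(s-t,s+t)$ lies in $\mathcal R=(0,b]\times[2\epsilon,R-b]$, then $\theta^*\in\Theta$ and $\theta\in\Theta\cap\Lambda_\beta$. Moreover $g(\theta)>0$, by the RIP. So $E$ does not vanish on $\mathcal R$, and it has constant sign there. The function $s\mapsto g(s,-s)$ is nonnegative, vanishes at $s=t$ and has derivative $4E$. Hence $E>0$ on $\mathcal R$.

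For $z\in[3\epsilon,R-\epsilon]$, integrate $E(x,z)$ and $E(x,z-x)$ over $x\in(0,b)$:
$$\psi(b)+bF(z)-\psi(z+b)+\psi(z)\ge0,\qquad\psi(b)+\psi(z)-\psi(z-b)-bF(z)\ge0.$$
It follows that $|F(z)|\le3/b=6/\beta$.

Let $n=\lceil R/6\epsilon\rceil\ge4\beta^2$ and $W_i=\Phi(4\epsilon i+1)-\Phi(4\epsilon i)$ for $1\le i\le n$. Then $\|W_i\|^2=2\psi(1)\ge1/3$. For $i\ne j$ and $z=4\epsilon|i-j|\in[4\epsilon,2R/3]$,
$$|\langle W_i,W_j\rangle|=|\psi(z+1)-2\psi(z)+\psi(z-1)|\le12/\beta.$$
Theorem 2.1, applied to the normalized Gram matrix with $\mu=36/\beta$, gives (5). □

## C Proofs for Section 5

*Proof of Theorem 5.1(a).* Take points $x_0,\dots,x_n$ with unit spacing on a diameter of $B(R)$, where $n=\lceil\beta\rceil-1$. Let $D_{ij}=\|\Phi(x_i)-\Phi(x_j)\|^2\in[0,3]$.

As $j$ moves away from $i$ on either side, $D_{ij}$ is nondecreasing, by Lemma 2.1(a). Under the alternative assumption for $d=1$, it is nondecreasing and then nonincreasing. In both cases, $\sum_j|D_{ij}-D_{i,j-1}|\le12$.

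For $W_i=\Phi(x_i)-\Phi(x_{i-1})$, we have
$$2\langle W_i,W_j\rangle=(D_{i-1,j}-D_{i-1,j-1})-(D_{ij}-D_{i,j-1}).$$
The Gram matrix of the $W_i$ thus has absolute row sums at most 12, so its eigenvalues are at most 12. Its rank is at most $2m$. By the RIP, its trace is at least $(1-e^{-1/2})n$. Therefore $n\le62m$, and $\beta\le n+1\le64m$. □

For part (b), we add up monotone functions of one variable. Let $f(x)=1-e^{-x^2/2}$. The next lemma uses a kernel of Jackson type.

**Lemma C.1.** *For every $\ell\ge C$ there is a function*
$$q(x)=\sum_{1\le l\le C\ell}w_l\big(1-\cos(\pi lx/\ell)\big),\qquad w_l\ge0,$$
*such that $|q-f|\le f/20$ on $[0,\ell]$ and $\inf_{0<x\le\ell/2}q'(x)/x>0$.*

*Proof.* For $0<\eta\le1$, let $\kappa$ be the probability density proportional to $(\sin(x/\eta)/x)^6$, and let $J_0=G*\kappa>0$. The mean value theorem gives $(1+|x|)^3|G(x-y)-G(x)|\le C|y|(1+|y|)^3$. Integrating against $\kappa$, we get
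$$|J_0(x)-G(x)|\le C\eta(1+|x|)^{-3}.$$
The periodization $J(x)=\sum_{n\in\mathbb Z}J_0(x+2\ell n)$ therefore satisfies $|J-G|\le C(\eta+1/\ell)(1+x)^{-3}$ on $[0,\ell]$.

The Fourier transform of $J_0$ is a Gaussian times a centred B-spline. It is even, nonincreasing on $\mathbb R_+$ and supported in $[-6/\eta,6/\eta]$. By Poisson summation, $J=\sum_lb_{|l|}e^{\mathrm i\pi lx/\ell}$, where $b_0\ge b_1\ge\dots\ge0$ and $b_l=0$ for $l\ge2\ell/\eta$. Define $q$ by $q(0)=0$ and
$$q'(x)=\frac\ell\pi\sin\frac{\pi x}\ell\,J(x)=\frac\ell\pi\sum_{l\ge1}(b_{l-1}-b_{l+1})\sin\frac{\pi lx}\ell.$$
Then $q$ has the required form, and the claim on $q'(x)/x$ follows from $J>0$.

On $[0,\ell]$, we have $|q'(x)-xG(x)|\le C(\eta+1/\ell)\,x(1+x)^{-3}$. Moreover,
$$\int_0^x\frac{y\,\mathrm dy}{(1+y)^3}=\frac{x^2}{2(1+x)^2}\le f(x).$$
So $|q-f|\le C(\eta+1/\ell)f$, and it suffices to take for $\eta$ a small absolute constant. □

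*Proof of Theorem 5.1(b).* Let $\ell=C_0\sqrt d\,\beta$, with $C_0\ge300$ large enough for Lemma C.1. Write $[x]=\operatorname{dist}(x,2\ell\mathbb Z)$. Let $N=\lceil C_1d\log(2+R/\beta)\rceil$. Draw independent $Z_1,\dots,Z_N\sim\mathcal N(0,I_d)$, and set $u_j=Z_j\mathbf 1_{\|Z_j\|\le10\sqrt d}$. We show that, for $C_1$ large and with positive probability,
$$0.45\,f(\|t\|)\le\Psi(t):=\frac1N\sum_jf([\langle u_j,t\rangle])\le1.1\,f(\|t\|)\qquad(\|t\|\le2R).\tag{13}$$

*Upper bound.* With probability at least $3/4$, $\|\frac1N\sum_jZ_jZ_j^T\|\le1.1$ (see [12]). We have $f([x])\le f(x)$, and $f$ is a concave function of $x^2$. Jensen's inequality gives $\Psi(t)\le f(\sqrt{1.1}\,\|t\|)\le1.1f(\|t\|)$.

*Lower bound.* Consider the sets $\{u\in B(10\sqrt d):[\langle u,t\rangle]>y\}$, for $\|t\|\le2R$ and $0\le y\le3$. Their traces on $N$ points $u_j$ are determined by the signs of the affine functions
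$$(t,y)\mapsto\langle u_j,t\rangle-2\ell n\pm y,\qquad n\in\mathbb Z,\quad|n|\le1+R/\beta.$$
Counting the faces of this hyperplane arrangement gives at most $(CN(2+R/\beta)/d)^{d+1}$ traces. By Theorem 2.3, for $C_1$ large and with probability at least $3/4$, all the empirical probabilities are within $0.01$ of the true ones.

Let $r=\|t\|$ and $X\sim\mathcal N(0,1)$. The truncation of $Z_j$ changes probabilities by at most $0.01$. Since the density of $rX$ is even and nonincreasing on $\mathbb R_+$, the probability that $rX$ is within $y$ of a nonzero multiple of $2\ell$ is at most $y/\ell\le0.01$. Hence
$$\tfrac1N\#\{j:[\langle u_j,t\rangle]>y\}\ge\mathbb P(r|X|>y)-0.03.$$
Integrate against $f'(y)$ on $[0,y_0]$, where $y_0=\min(r,3)$. Using again the concavity of $f$ in $x^2$,
$$\Psi(t)\ge\mathbb Ef(\min(r|X|,y_0))-0.03f(y_0)\ge\big(\mathbb E\min(X^2,1)-0.03\big)f(y_0).$$
Since $\mathbb E\min(X^2,1)=1-\sqrt{2/(\pi e)}>0.51$ and $f(y_0)\ge0.98f(r)$, this proves (13).

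*The operator.* Fix directions $u_j$ that satisfy (13), and take
$$\alpha_{j,l}(t)=\sqrt{\frac{5w_l}{4N}}\;e^{-\mathrm i\pi l\langle u_j,t\rangle/\ell}.$$
There are at most $CN\ell$ measurements, as required. We have
$$\|A(\delta_s-\delta_t)\|^2=\frac5{2N}\sum_jq(\langle u_j,s-t\rangle),\qquad\|\delta_s-\delta_t\|_h^2=2f(\|s-t\|).$$
Since $q(x)=q([x])$, Lemma C.1 and (13) show that the ratio of these quantities lies in $[0.53,1.45]$. This proves the RIP.

Finally, let $v=\theta-\theta^*$ with $\|v\|<\beta$. Then $|\langle u_j,v\rangle|\le\ell/2$ for all $j$. By Lemma C.1,
$$\langle\nabla g(\theta),v\rangle=\frac5{2N}\sum_j\langle u_j,v\rangle\,q'(\langle u_j,v\rangle)\ge\xi_0\sum_j\langle u_j,v\rangle^2$$
for some $\xi_0>0$. The $u_j$ span $\mathbb R^d$ by (13), so Lemma 2.1(b) gives $\beta(A)\ge\beta$. □
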